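# The First-Order Price of Bernstein Convex Hull Certificates in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernstein polynomial whose control points lie in a convex set stays in that set at all times. Direct methods for optimal control accept slow convergence in exchange for this certificate. This paper determines how much of the slowness is forced by the certificate itself. We consider control-affine systems with nonlinear state constraints and convex mixed constraints. We work near a local minimizer whose control is in $H^1$ and which satisfies a constraint qualification and a second order sufficient condition. Nothing is assumed about the number, order or arrangement of its contacts with the constraints. We prove that the least cost of a trajectory certified in degree $N$, up to a suitable tolerance $o(1/N)$, exceeds the optimal cost by $\Pi^*/N+o(1/N)$, and we give $\Pi^*$ explicitly in terms of the costate and the multipliers. If the problem is also linear-quadratic, coercive and controllable, with convex constraints, then no tolerance is needed, and the unrelaxed control point transcription of Cichella, Kaminer, Walton, Hovakimyan and Pascoal attains this price. For that class we also prove a covector mapping theorem that allows pure state constraints and does not assume convergence of the discrete solutions.

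## 1. Introduction

A motion plan must respect its constraints at every instant. Direct methods replace an optimal control problem by a nonlinear program (NLP), and most of them check the constraints only at finitely many nodes. Error estimates are available for such methods, for instance for the Euler scheme [5] and for Gauss collocation [6]. These estimates do not make the computed trajectory feasible between the nodes.

Bernstein and B-spline methods remove this difficulty by constraining the control points [2, 3, 4]. The convex hull property then certifies convex constraints on the whole horizon. Cichella, Kaminer, Walton, Hovakimyan and Pascoal [1] study a transcription in which the cost, the dynamics and the constraints are all evaluated at the control points. They prove a covector mapping theorem for a relaxed optimality system, assuming that the control polygons converge and that the multipliers are continuous. Their computations use the unrelaxed NLP and show errors of order $1/N$. Following Davis, they regard slow convergence as the counterpart of the good global properties of Bernstein polynomials.

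This raises a question. Is the slow convergence a defect of the transcription, or must it be paid by every method that returns the same certificate?

Approximation theory does not settle the matter. Voronovskaya's theorem [8] shows that the Bernstein *operator* saturates at order $1/N$. A solver, however, chooses the control points freely, and polynomials with nonnegative coefficients approximate smooth positive functions at higher orders [9, 10]. The $O(1/N)$ bound for degree elevation [11] concerns a fixed polynomial. Allen and Kirby [12] study best approximation under coefficient bounds, and note that their error estimate needs a sufficiently high elevation. Trélat and Mortari [7] analyze the loss of accuracy for a different way of enforcing state constraints, based on squared slacks. I know of no earlier sharp bound for the optimal cost under control point certification of state constraints.

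This paper answers the question for control-affine problems at local minimizers with an $H^1$ control, under a constraint qualification and a second order condition (Assumptions 1–4). Let $y^*$ be the constrained output along the minimizer and let $\mu$ be a multiplier of the constraint. We show that the formal product $-\ddot y^{*\top}\mu$ defines a nonnegative measure $\kappa$, and we prove the following.

1. **The price.** The least excess cost of a nearby trajectory certified in degree $N$, up to a suitable tolerance $o(1/N)$, is
$$\frac{\Pi^*}{N}+o\Big(\frac1N\Big),\qquad \Pi^*=\max_{\text{multipliers}}\ \frac12\int_0^1t(1-t)\,d\kappa(t).$$
The lower bound applies to every method, however it treats the dynamics and the cost. The constant is positive, for example, when the minimizer grazes an obstacle with a positive multiplier and a nonzero second derivative of the clearance.

2. **Optimality of the transcription.** For coercive, controllable linear-quadratic problems with convex constraints (Assumption 5), the polynomials returned by the unrelaxed NLP of [1] attain this price, constant included.

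3. **Covector mapping.** For the same class, the NLP multipliers converge along subsequences to multipliers that attain the maximum above. The costate estimate, after a local averaging, converges in $L^1$ and may have jumps in the limit.

The main tool is a signed kernel with negative variance that maps every Bernstein polynomial into the convex hull of its control points. Its construction borrows the idea of concentrating a measure by a squared polynomial from Lasserre [13], and is related to the kernel inversion of Fang and Fawzi [14]. The duality and growth arguments follow standard patterns of perturbation analysis [15].

Section 2 collects the results on Bernstein polynomials. Section 3 states the problems. Section 4 defines the price through the optimality conditions. Section 5 proves the main theorems. Section 6 treats two examples, and Section 7 concludes.

## 2. Notation and mathematical background

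Functions are defined on $[0,1]$ and may be vector valued. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\Phi''[a]^2$ for $\Phi''[a,a]$. The letters $c,C$ denote positive constants independent of $N$. For a vector measure $\mu$, we put $\langle\mu,y\rangle=\int y^\top d\mu$. We also set
$$\phi(t)=t(1-t),\qquad \mathcal Sw(t)=\int_0^tw,\qquad \Delta_\ell w=w(\cdot+\ell)-w .$$

Let $b_{j,N}(t)=\binom Njt^j(1-t)^{N-j}$ and $t_j=j/N$. The *control points in degree $N$* of $p=\sum_j\bar p_jb_{j,N}$ are the $\bar p_j$. The Bernstein approximation of $w$ is $\mathcal B_Nw=\sum_jw(t_j)b_{j,N}$. The basis is a nonnegative partition of unity with $\int b_{j,N}=1/(N+1)$, and [8]
$$
\begin{gathered}
\sum_j(t_j-t)b_{j,N}=0,\qquad \sum_j(t_j-t)^2b_{j,N}=\frac\phi N,\qquad \sum_j(t_j-t)^4b_{j,N}\le\frac1{N^2},\\
\phi\,\dot b_{j,N}=N(t_j-t)b_{j,N}.
\end{gathered}\tag{1}
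$$
If $p$ has control points $\bar p_j$ in degree $m$, then the $i$th control points of $p$ and $\mathcal Sp$ in degree $m+1$ are, respectively,
$$\frac i{m+1}\bar p_{i-1}+\Big(1-\frac i{m+1}\Big)\bar p_i\qquad\text{and}\qquad\frac1{m+1}\sum_{j<i}\bar p_j. \tag{2}$$
The control points of a fixed polynomial $p$ in degree $N$ are $p(t_j)+O(1/N)$ [11].

**Lemma 1.** *Let $z\in H^1$ and $\Phi\in C^2$. Then*
$$N\big(\mathcal B_N\Phi(z)-\Phi(\mathcal B_Nz)\big)\to\tfrac12\phi\,\Phi''(z)[\dot z]^2$$
*in $L^1$. The convergence is uniform if $z\in C^1$.*

**Proof:** Put $d_j=z(t_j)-\mathcal B_Nz(t)$. Since $\sum_jd_jb_{j,N}=0$, the left side equals
$$N\sum_jb_{j,N}\int_0^1(1-a)\,\Phi''(\mathcal B_Nz+ad_j)[d_j]^2\,da .$$
If $z$ is differentiable at $t$, then $z(\tau)-z(t)=(\tau-t)(\dot z(t)+\epsilon(\tau))$, where $\epsilon$ is bounded and tends to zero as $\tau\to t$. The moments in (1) then give the limit at $t$, and they give it uniformly if $z\in C^1$.

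The sum is bounded by $CN\sum_jb_{j,N}|z(t_j)-z(t)|^2\le C(M\dot z)(t)^2$, where $M$ is the Hardy–Littlewood maximal operator. Since $M\dot z\in L^2$, dominated convergence applies. ∎

We say that a sequence of polynomials $p_m$, written in degree $m$, has the *expansion* $(X,\xi)$, with $X,\xi\in C^0$, if its control points are $X(j/m)+\xi(j/m)/m+o(1/m)$, uniformly in $j$. An expansion is unique when it exists.

**Lemma 2.** *Let $p_m$ have the expansion $(X,\xi)$.*

*(i) If $X\in C^1$, the polynomials $p_m$, written in degree $m+1$, have the same expansion.*

*(ii) If $X\in W^{1,1}$, the polynomials $\mathcal Sp_m$, written in degree $m+1$, have the expansion $\big(\mathcal SX,\ \mathcal S[\xi+(t-\frac12)\dot X]\big)$.*

**Proof:** (i) The first formula in (2), applied to the nodes $(i-1)/m$ and $i/m$, gives $i/(m+1)$. The claim follows from Taylor's formula.

(ii) By (2), the contribution of $\xi$ is a Riemann sum. The node $j/m$ lies in the cell $J_j=[\frac j{m+1},\frac{j+1}{m+1}]$. Hence the remaining term,
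$$m\sum_{j<i}\int_{J_j}\big(X(j/m)-X(t)\big)\,dt,$$
is bounded by $\|\dot X\|_1$. The node is displaced from the center of its cell by $(j/m-\frac12)/(m+1)$. For smooth $X$, the term is therefore $\mathcal S[(t-\frac12)\dot X](\frac i{m+1})+O(1/m)$. Smooth functions are dense in $W^{1,1}$, which proves (ii). ∎

Comparing control points in degree $N+1$, we obtain for $w\in W^{1,1}$ that
$$N(\mathcal S\mathcal B_Nw-\mathcal B_N\mathcal Sw)\to\mathcal S[(t-\tfrac12)\dot w]\quad\text{uniformly.}\tag{3}$$

By (1), a Bernstein polynomial averages its control points with variance $\phi/N$. The next lemma removes almost all of this variance without leaving their convex hull. No regularity of the control points is required.

**Lemma 3 (Sharpening).** *Let $J\subset(0,1)$ be a compact interval and let $0<\beta<1$. There are $s_0>0$ and a smooth function $k(t,\sigma,s)$ on $J\times\mathbb R\times[0,s_0]$, vanishing for $|\sigma|\ge1$, with the following properties.*

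*(i) We have $\int k\,d\sigma=1$. The function $k(t,\cdot,0)$ is even, and*
$$\int\sigma^2k(t,\sigma,0)\,d\sigma\le-(1-\beta)\phi(t).$$

*(ii) If $s=N^{-1/2}\le s_0$, $t\in J$ and $p=\sum_j\bar p_jb_{j,N}$, then*
$$\int k(t,\sigma,s)\,p(t+s\sigma)\,d\sigma\in\operatorname{conv}\{\bar p_0,\dots,\bar p_N\}.$$

**Proof:** Let $Z$ be a standard normal variable. Choose an even polynomial $q\ge0$ with
$$\mathbb Eq(Z)=1,\qquad \mathbb EZ^2q(Z)\le\beta/2 .$$
To obtain it, approximate the indicator of a short symmetric interval by a polynomial in $L^2((1+a^2)e^{-a^2/2}da)$, where polynomials are dense. Then take the even part, square it and normalize.

Put $\omega_j=(t_j-t)/s$ and $M_l=\sum_j\bar p_j\omega_j^lb_{j,N}$. By the last identity in (1),
$$M_0=p,\qquad M_{l+1}=\phi\,(s\dot M_l+lM_{l-1}).$$
Thus $M_l=\sum_{i\le l}a_{l,i}(t,s)s^ip^{(i)}$, where the $a_{l,i}$ are fixed polynomials in $(t,s)$. The symbols $m_l=\sum_ia_{l,i}(t,0)\vartheta^i$ satisfy $m_{l+1}=\phi(\vartheta m_l+lm_{l-1})$. This is the recurrence for the moments of $\phi\vartheta+\sqrt\phi Z$. Consequently there are finitely many smooth $a_i$ on $(0,1)\times\mathbb R$ such that
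$$\sum_j\bar p_j\,q\Big(\frac{\omega_j}{\sqrt\phi}\Big)b_{j,N}=\sum_ia_i(t,s)s^ip^{(i)},\qquad \sum_ia_i(t,0)\vartheta^i=\mathbb Eq(Z+\sqrt\phi\,\vartheta).\tag{4}$$
At $s=0$, the odd coefficients vanish and $a_0=1$. Gaussian integration by parts gives
$$2a_2(t,0)=\phi\,\mathbb Eq''(Z)=\phi\,\mathbb E(Z^2-1)q(Z)\le-(1-\beta/2)\phi .$$

Taking $p=1$ shows that $a_0$ is the sum of the nonnegative weights in (4). Near $J\times\{0\}$ put $\alpha_i=a_i/a_0$. Then $\sum_i\alpha_is^ip^{(i)}$ takes values in the convex hull of the control points.

Let $\psi$ be a smooth even probability density, supported in $(-1,1)$, with $\int\sigma^2\psi\le\frac\beta2\min_J\phi$. Define
$$k(t,\sigma,s)=\sum_i(-\partial_\sigma)^i\big[\psi(\sigma)\alpha_i(t+s\sigma,s)\big].$$
After integration by parts, the integral in (ii) is the $\psi$-average of the values of $\sum_i\alpha_is^ip^{(i)}$ at the points $t+s\sigma$. This proves (ii). Finally, $\int k\,d\sigma=1$, the function $k(t,\cdot,0)$ is even, and its second moment is $\int\sigma^2\psi+2a_2(t,0)$. This proves (i). ∎

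## 3. Problem formulation

Write $z=(x,u)$, with $x(t)\in\mathbb R^{n_x}$ and $u(t)\in\mathbb R^{n_u}$.

**Problem 1 (Problem $P$).** Minimize, over $z\in C^1\times C^0$,
$$I(z)=E(x(0),x(1))+\int_0^1F(z(t))\,dt$$
subject to
$$\dot x=f(z),\qquad e(x(0),x(1))=0\in\mathbb R^{n_e},\tag{5}$$
$$h(z(t))\in K\quad\text{for all }t\in[0,1].\tag{6}$$

A pair $z\in C^1\times C^0$ that satisfies (5) is called a *trajectory*.

**Assumption 1.** The set $K$ is closed and convex, and $h(x,u)=g(x)+Gu$ for a matrix $G$. The functions $E,F,f,e,g$ are of class $C^3$, and $f$ is affine in $u$.

The choice $h=(x,u,g_0(x))$, with $K$ the product of a convex set and a negative orthant, covers any closed convex constraint on $(x,u)$ together with nonconvex obstacles $g_0(x)\le0$.

**Assumption 2.** The pair $z^*=(x^*,u^*)$ is a local minimizer in the uniform norm, and $u^*\in H^1$.

Lipschitz controls are included. It follows that $x^*\in H^2$. We put $I^*=I(z^*)$ and $y^*=h(z^*)$. Derivatives of the data written without an argument are evaluated along $z^*$.

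Variations $\zeta=(\xi,v)$ are taken in $\mathcal Z=H^1\times C^0$ and measured by $\|\zeta\|^2=\|\xi\|_{H^1}^2+\|v\|_2^2$. We abbreviate $e'\cdot(\xi(0),\xi(1))$ to $e'\zeta$, and we set $\mathcal T=\{\zeta\in\mathcal Z:\dot\xi=f'\zeta\}$.

**Assumption 3.** The map $e':\mathcal T\to\mathbb R^{n_e}$ is onto. There is $\zeta^0\in\mathcal T$ with $e'\zeta^0=0$ and $y^*(t)+h'\zeta^0(t)\in\operatorname{int}K$ for all $t$.

This is Robinson's constraint qualification. It does not require the active constraints to be independent.

A trajectory $z$ is *$(N,\varepsilon)$-certified* if there are $\bar y_0,\dots,\bar y_N\in K$ such that
$$\Big\|h(z)-\sum_j\bar y_jb_{j,N}\Big\|_\infty\le\varepsilon .$$

**Problem 2 (Problem $P_N^\varepsilon$).** Minimize $I(z)$ over the $(N,\varepsilon)$-certified trajectories with $\|z-z^*\|_\infty\le r$.

Its infimum is denoted by $V_N(\varepsilon)$. The radius $r$ is independent of $N$ and is fixed in Section 5.

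**Remark 1.** Problem $P_N^\varepsilon$ has the exact dynamics and the exact cost, so it isolates the effect of the certificate. It includes polynomial trajectories whose output $h(z)$ is a polynomial that passes the control point test after degree elevation. In that case $N$ is the degree in which the test is made. The tolerance accommodates nonlinear systems, which need not have polynomial trajectories.

The NLP of [1], with its relaxation bound set to zero, is the following.

**Problem 3 (Problem $P_N$).** Minimize, over $z=\sum_j\bar z_jb_{j,N}$,
$$I_N(z)=E(\bar x_0,\bar x_N)+\frac1{N+1}\sum_{j=0}^NF(\bar z_j)$$
subject to $e(\bar x_0,\bar x_N)=0$ and, for $j=0,\dots,N$,
$$j(\bar x_j-\bar x_{j-1})+(N-j)(\bar x_{j+1}-\bar x_j)=f(\bar z_j),\qquad h(\bar z_j)\in K.\tag{7}$$

The left side of the equation in (7) is the $j$th control point of $\dot x$ in degree $N$.

## 4. Costates and the price of Problem $P$

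Assumptions 1–3 are in force throughout this section.

### 4.1 First order optimality conditions of Problem $P$

**Problem 4 (Problem $P_\lambda$).** Determine a function $\lambda$ of bounded variation, a vector measure $\mu$ on $[0,1]$ and a vector $\nu$ such that
$$\langle\mu,y-y^*\rangle\le0\quad\text{for all continuous }y:[0,1]\to K,\tag{8}$$
$$I'\zeta+\int\lambda^\top(f'\zeta-\dot\xi)\,dt+\langle\mu,h'\zeta\rangle+\nu^\top e'\zeta=0\quad\text{for all }\zeta\in\mathcal Z.\tag{9}$$

A solution is called a *multiplier*. Equation (9) is the weak form of the costate equation, the transversality conditions and stationarity in $u$.

If $(\mu,\nu)$ satisfies (9) on $\mathcal T$, where the term in $\lambda$ vanishes, then variation of constants and Fubini's theorem give a function $\lambda$ of bounded variation, unique almost everywhere, for which (9) holds on $\mathcal Z$. A local minimizer of a smooth problem that satisfies Robinson's condition has a Lagrange multiplier [15, Theorem 3.9]. Applied in the variables $(x(0),u)$, this shows that Problem $P_\lambda$ has a solution.

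Let $\mathcal H=F+\lambda^\top f$. Primes on $\mathcal H$ denote derivatives in $z$. The *price* of a multiplier is
$$\Pi(\lambda,\mu)=\int_0^1\Big[(t-\tfrac12)\mathcal H'\dot z^*-\tfrac12\phi\,\mathcal H''[\dot z^*]^2\Big]dt-\tfrac12\big\langle\mu,\phi\,g''[\dot x^*]^2\big\rangle .\tag{10}$$
We denote by $\Pi^*$ its supremum over all multipliers.

### 4.2 The contact measure

For $\theta\in C_c(0,1)$ and small $\ell\ne0$, put
$$\kappa_\ell(\theta)=-\ell^{-2}\langle\mu,\theta\Delta_\ell y^*\rangle .$$
If $0\le\theta\le1$, then $y^*+\theta\Delta_\ell y^*$ takes values in $K$. By (8), each $\kappa_\ell$ is therefore a nonnegative measure.

**Lemma 4 (Contact measure).** *There is a nonnegative Radon measure $\kappa$ on $(0,1)$ such that $(\kappa_\ell+\kappa_{-\ell})(\theta)\to\int\theta\,d\kappa$ as $\ell\to0$, for every $\theta\in C_c(0,1)$. In particular, the $\kappa_\ell$ have bounded mass on compact sets. Moreover,*
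$$\Pi(\lambda,\mu)=\frac12\int_0^1t(1-t)\,d\kappa(t).\tag{11}$$

**Proof:** Let $\theta\in C_c^2(0,1)$, and write $R_\ell\Phi=\Delta_\ell\Phi(z^*)-\Phi'\Delta_\ell z^*$. Equation (9) with $\zeta=\theta\Delta_\ell z^*$ gives
$$\langle\mu,\theta\Delta_\ell y^*\rangle=\int\dot\theta\lambda^\top\Delta_\ell x^*-\int\theta\Delta_\ell F(z^*)+\int\theta(R_\ell F+\lambda^\top R_\ell f)+\langle\mu,\theta R_\ell g\rangle .$$
Add this identity for $\ell$ and $-\ell$, and divide by $\ell^2$.

The first term tends to $\int\dot\theta\lambda^\top\ddot x^*=\int\dot\theta\lambda^\top f'\dot z^*$. The second tends to $-\int\ddot\theta F(z^*)=\int\dot\theta F'\dot z^*$. For the last two, $\ell^{-2}R_{\pm\ell}\Phi\to\frac12\Phi''[\dot z^*]^2$ in $L^1$ on the support of $\theta$, and uniformly when $\Phi=g$. Hence
$$(\kappa_\ell+\kappa_{-\ell})(\theta)\to-\int\big(\dot\theta\,\mathcal H'\dot z^*+\theta\,\mathcal H''[\dot z^*]^2\big)dt-\big\langle\mu,\theta g''[\dot x^*]^2\big\rangle.\tag{12}$$
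A distributional limit of nonnegative measures is a nonnegative Radon measure, and the convergence extends to $C_c(0,1)$.

Now take $\theta=\chi_i\phi/2$, with smooth cutoffs $0\le\chi_i\le1$ equal to one on $[1/i,1-1/i]$ and satisfying $|\dot\chi_i|\le Ci$. The functions $\phi\dot\chi_i$ are uniformly bounded and tend to zero pointwise. So the right side of (12) tends to (10), while $\int\chi_i\phi\,d\kappa\to\int\phi\,d\kappa$. This proves (11). ∎

**Corollary 1.** *If $y^*\in C^2$, then $d\kappa=-\ddot y^{*\top}d\mu$. If $K=\{y\le0\}$ and each component satisfies one of the conditions*

*(a) $y_i^*\in C^2$,*

*(b) $y_i^*\in H^2$ and $\mu_i$ has a density in $L^2$,*

*(c) $\mu_i$ has a density in $H^1$,*

*then*
$$\Pi(\lambda,\mu)=\frac12\sum_{i\text{ of type (a)}}\ \sum_{t\in(0,1)}t(1-t)\,\mu_i(\{t\})\,|\ddot y_i^*(t)|.\tag{13}$$

**Proof:** The first claim follows from the uniform convergence of second difference quotients. For the orthant, (8) says that $\mu_i\ge0$ is supported on $\{y_i^*=0\}$.

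In case (a), $\ddot y_i^*$ is nonpositive at interior zeros of $y_i^*$ and vanishes at the nonisolated ones. In case (b), the contribution to $\int\theta\,d\kappa$ is $-\int\theta\ddot y_i^*d\mu_i$. In case (c), with density $m$, it is $\int\frac d{dt}(\theta m)\,\dot y_i^*$. Both vanish, because the derivative of an $H^1$ function is zero almost everywhere on its zero set. ∎

**Remark 2.** State constraints of order at least two are of type (a), and (13) charges their touch points. Boundary arcs are charged when $K$ is curved. Indeed, let $K=\{\Gamma\le0\}$ with $\Gamma$ smooth and convex, let $d\mu=\nabla\Gamma(y^*)\,dm$ with $m\ge0$ supported on the contact set, and let $y^*\in C^2$. Then $\frac{d^2}{dt^2}\Gamma(y^*)\le0$ at interior contact times, so $d\kappa\ge\Gamma''(y^*)[\dot y^*]^2dm$.

The price is also the value of a linear optimization problem. Define
$$d=(t-\tfrac12)\ddot x^*-\tfrac12\phi f''[\dot z^*]^2\in L^2,\qquad \mathcal T_d=\{\zeta\in\mathcal Z:\ \dot\xi=f'\zeta+d,\ e'\zeta=0\},$$
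$$\eta(\zeta)=h'\zeta-\tfrac12\phi g''[\dot x^*]^2,\qquad \pi(\zeta)=I'\zeta+\int\Big[(t-\tfrac12)F'\dot z^*-\tfrac12\phi F''[\dot z^*]^2\Big]dt .$$
By (9) and (10), every multiplier satisfies
$$\pi(\zeta)+\langle\mu,\eta(\zeta)\rangle=\Pi(\lambda,\mu)\qquad(\zeta\in\mathcal T_d).\tag{14}$$
Let $\mathcal O$ be the set of $\eta\in C^0$ such that $y^*+\tau\eta$ takes values in $\operatorname{int}K$ for some $\tau>0$. It is an open convex cone. We call $\zeta\in\mathcal T_d$ an *admissible correction* if $\eta(\zeta)\in\mathcal O$.

**Lemma 5 (Duality).** *Admissible corrections exist, and the infimum of $\pi$ over them is $\Pi^*$. Some multiplier has price $\Pi^*$.*

**Proof:** By Assumption 3, $\mathcal T_d$ is nonempty, and adding a large multiple of $\zeta^0$ makes any of its elements admissible. Let $\pi_0$ be the infimum. By (8) and (14), $\pi_0\ge\Pi^*$. In particular, $\pi_0$ is finite.

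The affine set $\{(\pi(\zeta),\eta(\zeta)):\zeta\in\mathcal T_d\}$ does not meet the open convex set $(-\infty,\pi_0)\times\mathcal O$. Separation gives $(a,\mu)\ne0$ with $a\ge0$, with $\langle\mu,\cdot\rangle\le0$ on $\mathcal O$, and with
$$a\pi(\zeta)+\langle\mu,\eta(\zeta)\rangle\ge a\pi_0\qquad(\zeta\in\mathcal T_d).$$
An affine function that is bounded below is constant. Hence $aI'\zeta+\langle\mu,h'\zeta\rangle=0$ on $\mathcal T\cap\ker e'$.

If $a=0$, then $\mu$ vanishes at the point $h'\zeta^0$ of the open set $\mathcal O$, which forces $\mu=0$. So we may take $a=1$. There is then a vector $\nu$ for which (9) holds on $\mathcal T$, and hence a costate $\lambda$. Condition (8) holds because $y-y^*$ lies in the closure of $\mathcal O$. By (14), this multiplier has price at least $\pi_0$. ∎

### 4.3 Second order estimates

For a multiplier, let
$$Q(\zeta)=(E+\nu^\top e)''[(\xi(0),\xi(1))]^2+\int\mathcal H''[\zeta]^2dt+\langle\mu,g''[\xi]^2\rangle .$$
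A direction $\zeta\in H^1\times L^2$ is *critical* if $\dot\xi=f'\zeta$, $e'\zeta=0$, $I'\zeta=0$, and $h'\zeta(t)$ lies in the tangent cone to $K$ at $y^*(t)$ for almost every $t$.

**Assumption 4.** The matrix $F_{uu}(z^*(t))$ is positive definite for all $t$. For every multiplier, $Q(\zeta)>0$ for all nonzero critical directions.

Only one multiplier of price $\Pi^*$ will be used.

**Lemma 6 (Growth).** *Let Assumption 4 hold, and fix a multiplier. There are $r,\gamma,C>0$ with the following property. If a trajectory $z$ and a number $\delta\ge0$ satisfy*
$$\|z-z^*\|_\infty\le r,\qquad I(z)-I^*\le\delta,\qquad \max_t\operatorname{dist}(h(z(t)),K)\le\delta,$$
*then*
$$I(z)-I^*+\langle\mu,h(z)-y^*\rangle\ge\gamma\|z-z^*\|^2-C\delta^2.\tag{15}$$

**Proof:** Let $D(z)$ be the left side and let $\rho=\|z-z^*\|$. By (5), (9) and Taylor's formula,
$$D(z)=\tfrac12Q(z-z^*)+O(\|z-z^*\|_\infty\rho^2).\tag{16}$$
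In particular $D(z)=O(\rho^2)$, so (15) holds for a suitable $C$ when $\gamma\rho\le\delta$. It remains to find $r$ and $\gamma$ such that $D(z)\ge\gamma\rho^2$ whenever $\delta<\gamma\rho$.

Suppose that this fails with $r=\gamma=1/i$ for every $i$, at trajectories $z_i$. Then $\rho_i\to0$. Along a subsequence, $\zeta_i=(z_i-z^*)/\rho_i$ converges weakly in $H^1\times L^2$ to some $\zeta$, and $\xi_i\to\xi$ uniformly. By (16), $\limsup Q(\zeta_i)\le0$.

We claim that $\zeta$ is critical. The linearized equations follow from (5). Let $\tilde y_i$ be the pointwise projection of $h(z_i)$ onto $K$. Then $(\tilde y_i-y^*)/\rho_i=h'\zeta_i+o(1)$ uniformly. These functions take values in the tangent cones, and this property is weakly closed in $L^2$. The cost bound gives $I'\zeta\le0$. The estimate $D(z_i)=O(\rho_i^2)$, together with (8) for $\tilde y_i$, gives $I'\zeta\ge0$.

Finally,
$$Q(\zeta_i)=Q(\zeta)+\int F_{uu}[v_i-v]^2dt+o(1).$$
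Assumption 4 forces $\zeta=0$ and $v_i\to0$ in $L^2$. Since $|\dot\xi_i|\le C|\zeta_i|$, we obtain $\|\zeta_i\|\to0$. This contradicts $\|\zeta_i\|=1$. ∎

The next lemma shows that a time shift acts on the error, to leading order, through a term that is odd in the shift. An even kernel will cancel this term.

**Lemma 7 (Time shifts).** *Fix a multiplier and $r<\infty$. Let $z$ be a trajectory with $\|z-z^*\|_\infty\le r$, and put $\zeta=z-z^*$ and $\rho=\|\zeta\|$. For $\theta\in C^2_c(0,1)$,*
$$\big\langle\mu,\theta\Delta_\ell(h(z)-y^*)\big\rangle=\ell\,\Lambda(\theta,\zeta)+o(1)\,(|\ell|\rho+\rho^2)\qquad(\ell\to0),\tag{17}$$
*where $\Lambda$ is bilinear and $|\Lambda(\theta,\zeta)|\le C\|\theta\|_{C^1}\rho$. The factor $o(1)$ is uniform in $z$, and in $\theta$ from a bounded subset of $C^2$ with a common compact support.*

**Proof:** Put $\omega_f=f(z)-f(z^*)-f'\zeta$ and $\omega_g=g(x)-g(x^*)-g'\xi$. Since $f$ is affine in $u$, we have $|\omega_f|\le C|\xi||\zeta|$. Also $|\dot\omega_g|\le C|\xi|(|\xi|+|\dot\xi|)$. Hence
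$$\|\omega_f\|_2+\|\dot\omega_g\|_2\le C\rho^2 .$$
Apply (9) to $\theta\Delta_\ell\zeta$ and use $\dot\xi=f'\zeta+\omega_f$. The left side of (17) becomes
$$
\begin{aligned}
&\int\dot\theta\lambda^\top\Delta_\ell\xi+\int\theta\lambda^\top(\Delta_\ell f')\,\zeta(\cdot+\ell)-\int\theta F'\Delta_\ell\zeta+\big\langle\mu,\theta(\Delta_\ell g')\,\xi(\cdot+\ell)\big\rangle\\
&\qquad+\int\theta\lambda^\top\Delta_\ell\omega_f+\langle\mu,\theta\Delta_\ell\omega_g\rangle .
\end{aligned}
$$
The second line is bounded by $C(\|\Delta_{-\ell}(\theta\lambda)\|_2+|\ell|^{1/2})\rho^2=o(1)\rho^2$.

In the first three integrals, write $\Delta_\ell\xi$ as an integral of $\dot\xi$ and move all translations onto the factors that do not depend on $z$. Translations are continuous in $L^2$, and the difference quotients of the $H^1$ functions $f'$ and $\theta F'$ converge in $L^2$. In the fourth term, $g'$ is of class $C^1$ in time and $|\Delta_\ell\xi|\le|\ell|^{1/2}\rho$. The first line is therefore $\ell\Lambda(\theta,\zeta)+o(1)|\ell|\rho$, where
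$$\Lambda(\theta,\zeta)=\int\Big[\dot\theta\lambda^\top\dot\xi+\theta\lambda^\top\frac{df'}{dt}\zeta+\frac{d(\theta F')}{dt}\zeta\Big]dt+\Big\langle\mu,\theta\frac{dg'}{dt}\xi\Big\rangle .$$
The two lines are linear in $\theta$ and bounded by $C\|\theta\|_{C^1}(|\ell|\rho+\rho^2)$. Uniformity in $\theta$ follows because bounded subsets of $C^2$ are relatively compact in $C^1$. ∎

## 5. Feasibility and optimal cost of Problems $P_N^\varepsilon$ and $P_N$

We first construct certified trajectories that pay the price $\Pi^*$. We then show that none pays less. Finally, we turn to Problem $P_N$ and its multipliers.

### 5.1 Nonlinear problems

**Theorem 1 (Feasibility).** *Let Assumptions 1–3 hold. There are $\varepsilon_N^0=o(1/N)$ and, for large $N$, $(N,\varepsilon^0_N)$-certified trajectories $z_N$ that satisfy (6) exactly, converge uniformly to $z^*$, and have*
$$\limsup_{N\to\infty}N\big(I(z_N)-I^*\big)\le\Pi^* .$$

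**Proof:** Fix an admissible correction $\zeta$ and put $\eta=\eta(\zeta)$.

*Dynamics.* Choose $\zeta^1,\dots,\zeta^{n_e}\in\mathcal T$ whose images under $e'$ form the standard basis. For $|a|\le1$, let
$$\zeta_a=\zeta+\sum_ia_i\zeta^i,\qquad \tilde z=(\tilde x,\tilde u)=\mathcal B_Nz^*+\zeta_a/N .$$
Use (3) with $w=\dot x^*$ and Lemma 1 with $\Phi=f$. Uniformly in $t$ and $a$,
$$N\big(\tilde x-\tilde x(0)-\mathcal Sf(\tilde z)\big)\to\xi_a-\xi_a(0)-\mathcal S(f'\zeta_a+d)=0 .$$
By Gronwall's inequality, the solution of $\dot x=f(x,\tilde u)$ with $x(0)=\tilde x(0)$ exists on $[0,1]$ and equals $\tilde x+o(1/N)$.

*Boundary conditions.* The map $a\mapsto Ne(x(0),x(1))$ is continuous and equals $a+o(1)$, uniformly for $|a|\le1$. By Brouwer's theorem it has a zero $a_N$, and $a_N\to0$. We obtain trajectories
$$z_N=\mathcal B_Nz^*+\zeta/N+o(1/N)\quad\text{uniformly.}$$

*Certificate.* Lemma 1 with $\Phi=g$ and $x^*\in C^1$ gives
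$$h(z_N)=\mathcal B_N(y^*+\eta/N)+o(1/N)\quad\text{uniformly.}$$
Since $\eta\in\mathcal O$ and $K$ is convex, for large $N$ the set $K$ contains the ball of radius $c/N$ around each value of $y^*+\eta/N$. The same holds around each average of these values. So $z_N$ is certified with tolerance $o(1/N)$, and it satisfies (6).

*Cost.* Use Lemma 1 with $\Phi=F$, and (3) at $t=1$ with $w=F(z^*)$. They give $N(I(z_N)-I^*)\to\pi(\zeta)$.

By Lemma 5, $\pi(\zeta)$ can be made arbitrarily close to $\Pi^*$. A diagonal sequence completes the proof. ∎

**Theorem 2 (Lower bound).** *Let Assumptions 1–4 hold. There is $r>0$ with the following property. If $\varepsilon_N=o(1/N)$ and $z_N$ are $(N,\varepsilon_N)$-certified trajectories with $\|z_N-z^*\|_\infty\le r$, then*
$$\liminf_{N\to\infty}N\big(I(z_N)-I^*\big)\ge\Pi^* .$$
*If $N(I(z_N)-I^*)\to\Pi^*$, then also $\|z_N-z^*\|=o(N^{-1/2})$.*

**Proof:** Fix a multiplier of price $\Pi^*$, and take $r$ and $\gamma$ from Lemma 6. Put $s=N^{-1/2}$, $y_N=h(z_N)$ and $\rho_N=\|z_N-z^*\|$. It suffices to consider subsequences on which $I(z_N)-I^*\le C/N$. Lemma 6 then gives
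$$I(z_N)-I^*\ge\langle\mu,y^*-y_N\rangle+\gamma\rho_N^2-O(N^{-2}).\tag{18}$$

*Step 1: sharpening the certificate.* Fix $0<\beta<1$ and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Take $k$ from Lemma 3, for an interval that contains the support of $\chi$ in its interior. Define
$$\theta_{\sigma,s}(t)=\chi(t)k(t,\sigma,s),\qquad \mathcal Ry=\int_{-1}^1\theta_{\sigma,s}\,\Delta_{s\sigma}y\,d\sigma .$$
Let $p_N$ be the polynomial that certifies $z_N$. At each $t$, the point $p_N+\mathcal Rp_N$ is a convex combination of $p_N(t)$ and the integral in Lemma 3(ii). It therefore lies in $K$. The operators $\mathcal R$ are uniformly bounded on $C^0$, so (8) yields
$$\langle\mu,y^*-y_N\rangle\ge\langle\mu,\mathcal Ry^*\rangle+\langle\mu,\mathcal R(y_N-y^*)\rangle-C\varepsilon_N.\tag{19}$$

*Step 2: the main term.* We have $\theta_{\sigma,s}=\theta_{\sigma,0}+O(s)$ and $\theta_{-\sigma,0}=\theta_{\sigma,0}$. By the mass bound in Lemma 4,
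$$N\langle\mu,\mathcal Ry^*\rangle=-\int\sigma^2\kappa_{s\sigma}(\theta_{\sigma,s})\,d\sigma=-\frac12\int\sigma^2(\kappa_{s\sigma}+\kappa_{-s\sigma})(\theta_{\sigma,0})\,d\sigma+O(s).$$
Lemma 4, dominated convergence and Lemma 3(i) give
$$\lim_{N\to\infty} N\langle\mu,\mathcal Ry^*\rangle=-\frac12\int\chi(t)\int\sigma^2k(t,\sigma,0)\,d\sigma\,d\kappa(t)\ge\frac{1-\beta}2\int\chi\phi\,d\kappa.\tag{20}$$

*Step 3: the error term.* Integrate (17) in $\sigma$, with $\theta=\theta_{\sigma,s}$ and $\ell=s\sigma$:
$$\langle\mu,\mathcal R(y_N-y^*)\rangle=s\,\Lambda\Big(\int\sigma\theta_{\sigma,s}\,d\sigma,\ z_N-z^*\Big)+o(1)(s\rho_N+\rho_N^2).$$
Since $k(t,\cdot,0)$ is even, $\int\sigma\theta_{\sigma,s}\,d\sigma=O(s)$ in $C^1$. The whole expression is therefore $o(1)(s^2+\rho_N^2)$.

*Step 4: conclusion.* Combining Step 3 with (18)–(20), we obtain for large $N$
$$N\big(I(z_N)-I^*\big)\ge\frac{1-\beta}2\int\chi\phi\,d\kappa+\frac\gamma2N\rho_N^2-o(1).$$
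The constants $r$ and $\gamma$ do not depend on $\beta$ or $\chi$. Let $N\to\infty$, and then let $\beta\downarrow0$ and $\chi\uparrow1$. By (11), the first term on the right tends to $\Pi^*$. Both claims follow. ∎

Theorems 1 and 2 together give the expansion of the optimal cost.

**Corollary 2 (Price of the convex hull certificate).** *Let Assumptions 1–4 hold, and take $\varepsilon_N^0$ and $r$ from Theorems 1 and 2. If $\varepsilon_N\ge\varepsilon_N^0$ and $\varepsilon_N=o(1/N)$, then*
$$V_N(\varepsilon_N)=I^*+\frac{\Pi^*}N+o\Big(\frac1N\Big).\tag{21}$$

### 5.2 Linear-quadratic problems

**Assumption 5.** We have $f=Ax+Bu$, and $A_0=A+BL$ is nilpotent for some matrix $L$. The maps $e$ and $g$ are affine, and $E$ and $F$ are convex polynomials of degree at most two. There is $\gamma>0$ such that $Q(\zeta)\ge2\gamma\|\zeta\|^2$ on $\mathcal T\cap\ker e'$.

By pole placement, $L$ exists if $(A,B)$ is controllable. The last condition holds, for instance, if $F_{uu}$ is positive definite and $x(0)$ is prescribed. The closed convex set $K$ need not be a polyhedron.

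Under Assumption 5, every trajectory satisfies
$$I(z)-I^*+\langle\mu,h(z)-y^*\rangle=\tfrac12Q(z-z^*)\ge\gamma\|z-z^*\|^2.\tag{22}$$
This replaces Lemma 6. The remainders $\omega_f$ and $\omega_g$ in Lemma 7 vanish. Hence Theorem 2 holds with $r=\infty$, and we use this radius in $V_N$.

By (7), the feasible points of Problem $P_N$ are now exactly the $(N,0)$-certified polynomial trajectories of degree at most $N$. Put
$$\Theta(z)=\frac12\int_0^1\phi\,F''[\dot z]^2dt .$$

**Theorem 3 (Optimality of Problem $P_N$).** *Let Assumptions 1–3 and 5 hold. For large $N$, Problem $P_N$ has a unique solution $z_N^*$, and*
$$N\big(I(z_N^*)-I^*\big)\to\Pi^*,\qquad N\big(I_N(z_N^*)-I^*\big)\to\Pi^*+\Theta(z^*),\qquad\|z_N^*-z^*\|=o(N^{-1/2}).$$
*Moreover, (21) holds for every nonnegative sequence $\varepsilon_N=o(1/N)$, including $\varepsilon_N=0$.*

**Proof:** *Step 1: feasible points.* Write $n=n_x$, so that $A_0^n=0$. Let $\mathcal A_jX$ be the $j$th control point of $\mathcal B_{N-n}X$ in degree $N$. By (2), it is an average of values of $X$ at points within $O(1/N)$ of $t_j$. By Lemma 2(i), it equals $X(t_j)+o(1/N)$ if $X\in C^1$.

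Fix an admissible correction $\zeta$ and put $\eta=\eta(\zeta)=h'\zeta$. Let $w^*=u^*-Lx^*$ and $w=v-L\xi$. Define
$$w_N=\mathcal B_{N-n}(w^*+w/N),\qquad \hat x=\sum_{i=0}^{n-1}(A_0\mathcal S)^i\Big(x^*(0)+\frac{\xi(0)}N+B\mathcal Sw_N\Big),\qquad \hat u=L\hat x+w_N .$$
The pair $\hat z=(\hat x,\hat u)$ has degree at most $N$ and solves the dynamics exactly. Repeated use of Lemma 2 shows that $\hat x$ has an expansion $(x^*,\tilde\xi)$ in degree $N$. Compare the expansions, in degree $N+1$, of the two sides of $\hat x=\hat x(0)+A_0\mathcal S\hat x+B\mathcal Sw_N$. This gives
$$\tilde\xi=\xi(0)+\mathcal S\big[A_0\tilde\xi+Bw+(t-\tfrac12)\ddot x^*\big].$$
The function $\xi$ solves the same equation, so $\tilde\xi=\xi$. The control points of $\hat z$ are therefore
$$\hat z_j=\mathcal A_jz^*+\zeta(t_j)/N+o(1/N).\tag{23}$$

The construction is affine in $\zeta$. As in Theorem 1, replacing $\zeta$ by $\zeta_{a_N}$ with $a_N\to0$ enforces the boundary conditions and preserves (23). Then
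$$h(\hat z_j)=\mathcal A_j(y^*+\eta/N)+o(1/N)\in\operatorname{int}K$$
for large $N$. Thus $\hat z$ is strictly feasible for Problem $P_N$.

*Step 2: their discrete cost.* By Jensen's inequality,
$$\frac1{N+1}\sum_jF(\mathcal A_jz^*)\le\frac1{N+1}\sum_j\mathcal A_jF(z^*)=\int\mathcal B_{N-n}F(z^*)\,dt .$$
Together with (3) and (23), this gives
$$\limsup N\big(I_N(\hat z)-I^*\big)\le I'\zeta+\int(t-\tfrac12)F'\dot z^*\,dt=\pi(\zeta)+\Theta(z^*).\tag{24}$$

*Step 3: discrete and exact cost.* For every polynomial $z$ of degree at most $N$, (1) gives $\phi\dot z=N\sum_j(t_j-t)(\bar z_j-z)b_{j,N}$. Apply the Cauchy–Schwarz inequality, as in the Cramér–Rao bound. We obtain
$$I_N(z)-I(z)=\frac12\int\sum_jb_{j,N}\,F''[\bar z_j-z(t)]^2dt\ \ge\ \frac{\Theta(z)}N.\tag{25}$$
The difference $I_N-I$ is convex, and $I$ is strongly convex on trajectories. So Problem $P_N$ has a unique solution. By (24) and Lemma 5,
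$$\limsup N\big(I_N(z_N^*)-I^*\big)\le\Pi^*+\Theta(z^*).\tag{26}$$

*Step 4: conclusion.* By (8), (22), (25) and (26), $z_N^*\to z^*$ in $L^2$. The functional $\Theta$ is lower semicontinuous for this convergence, because
$$\Theta(z)=\sup_{q\in C_c^\infty(0,1)}\int\Big(-F''\big[\tfrac d{dt}(\phi q),z\big]-\tfrac12\phi F''[q]^2\Big)dt .$$
Hence (25) and (26) give $\limsup N(I(z_N^*)-I^*)\le\Pi^*$. Theorem 2 supplies the reverse inequality, the norm estimate and the lower bound in (21). The limit for $I_N$ then follows from (25) and (26). ∎

**Remark 3.** The discrete cost overestimates the true cost by $\Theta(z^*)/N+o(1/N)$. Theorem 3 shows that this error has no first order effect on the true cost of the returned trajectory. Exact integration of the objective could improve that cost only by $o(1/N)$.

Since Problem $P_N$ is convex and strictly feasible, it has KKT multipliers $\bar\lambda_j,\bar\mu_j,\bar\nu$ for large $N$. Each $\bar\mu_j$ is normal to $K$ at $h(\bar z_j^*)$, and
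$$I_N'(z_N^*)\zeta+\sum_j\bar\lambda_j^\top\overline{(f'\zeta-\dot\xi)}_j+\sum_j\bar\mu_j^\top h'\bar\zeta_j+\bar\nu^\top e'\zeta=0\tag{27}$$
for all polynomial pairs $\zeta$ of degree at most $N$. Here the bars on polynomials denote control points in degree $N$.

Put $m=N-n_x$, and let $W$ be the degree elevation matrix defined by $b_{i,m}=\sum_jW_{ji}b_{j,N}$. Consider the *covector mapping*
$$\mu_N=\sum_j\bar\mu_j\delta_{t_j},\qquad \lambda_N=\sum_{i=0}^m\hat\lambda_ib_{i,m},\qquad\hat\lambda_i=(m+1)\sum_jW_{ji}\bar\lambda_j .$$
Each $\hat\lambda_i$ is a weighted mean of $n_x+1$ consecutive values of the estimate $(N+1)\bar\lambda_j$ used in [1].

**Theorem 4 (Covector mapping).** *Let Assumptions 1–3 and 5 hold, and choose any KKT multipliers of the Problems $P_N$. Then $(\mu_N,\bar\nu)$ is bounded. If $\mu_N\to\mu$ in the weak-star topology and $\bar\nu\to\nu$ along a subsequence, then along it $\lambda_N$ converges in $L^1$ to a function $\lambda$. The triple $(\lambda,\mu,\nu)$ solves Problem $P_\lambda$ and has price $\Pi^*$. If only one multiplier has this price, the whole sequence converges.*

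**Proof:** *Step 1: the cost gradient.* Since $F''$ is positive semidefinite, $|F'(a)-F'(b)|^2\le CF''[a-b]^2$. Theorem 3 and (25) therefore give
$$\int\sum_jb_{j,N}\,|F'(\bar z_j^*)-F'(z^*(t))|^2dt\to0 .$$
Hence $|I_N'(z_N^*)\zeta|\le C\max_j|\bar\zeta_j|$, and $I_N'(z_N^*)\zeta\to I'\zeta$ for each fixed polynomial $\zeta$.

*Step 2: boundedness.* Approximating $v-L\xi$ by polynomials shows that the polynomial elements of $\mathcal T$ are uniformly dense in $\mathcal T$. So $\zeta^0,\dots,\zeta^{n_e}$ may be chosen to be polynomials. By (27), normality and convexity,
$$\sum_j\bar\mu_j^\top\big(y_j-h(\bar z_j)\big)\le I_N(z)-I_N(z_N^*)\tag{28}$$
for all $y_j\in K$ and all polynomial trajectories $z$ of degree at most $N$.

Take $z=\hat z+\zeta^0$, with $\hat z$ from (23). The right side of (28) is bounded, and $K$ contains a ball of fixed radius around each $h(\bar z_j)$. Thus $\sum_j|\bar\mu_j|\le C$. Testing (27) with $\zeta^1,\dots,\zeta^{n_e}$ bounds $\bar\nu$.

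*Step 3: the limit.* Passing to the limit in (27) gives (9) for polynomial elements of $\mathcal T$, and by density for all of $\mathcal T$. Let $\lambda$ be the corresponding costate. Inequality (28), with $z=\hat z$ and $y_j=y(t_j)$, gives (8).

Now use (28) with $z=\hat z$ and $y_j=\mathcal A_jy^*$, and multiply by $N$. By (23), (24) and Theorem 3,
$$-\langle\mu,\eta(\zeta)\rangle\le\pi(\zeta)-\Pi^* .$$
By (14), this says that $\Pi(\lambda,\mu)\ge\Pi^*$.

*Step 4: the costate.* Let $p$ have control points $\bar p_0,\dots,\bar p_{m+1}$ in degree $m+1$. Put
$$\xi=-\sum_{i<n_x}(A_0\mathcal S)^i\big(p-p(0)\big),\qquad v=L\xi .$$
This pair has degree at most $N$ and satisfies $A\xi+Bv-\dot\xi=\dot p$. By (2), its control points are bounded by $C\max_i|\bar p_i|$. For this pair, the second term of (27) is $\sum_i\hat\lambda_i^\top(\bar p_{i+1}-\bar p_i)$. By Steps 1 and 2, it is bounded by $C\max_i|\bar p_i|$. Since $p$ is arbitrary, summation by parts gives
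$$|\hat\lambda_0|+\sum_{i=1}^m|\hat\lambda_i-\hat\lambda_{i-1}|\le C .$$
So $\lambda_N$ is bounded in $W^{1,1}$ and relatively compact in $L^1$.

For a fixed polynomial $p$, the same term equals $\int\lambda_N^\top\dot p\,dt+o(1)$. Comparing the limit of (27) with (9), we get $\int\lambda_N^\top\dot p\to\int\lambda^\top\dot p$. Hence every $L^1$ limit point along the subsequence equals $\lambda$. ∎

## 6. Examples

### 6.1 Example 1: a touch point

The Bryson–Denham problem [16] is to minimize $\frac12\int_0^1u^2dt$ subject to
$$\ddot x=u,\qquad x(0)=x(1)=0,\qquad \dot x(0)=1,\qquad \dot x(1)=-1,\qquad x\le l .$$
For $1/6<l<1/4$, the solution is symmetric about $t=1/2$, and
$$x^*=t-4(1-3l)t^2+4(1-4l)t^3\quad\text{on }[0,\tfrac12].$$
Assumptions 1–3 and 5 hold. We have $I^*=2+6(1-4l)^2$, $\mu=48(1-4l)\delta_{1/2}$ and $\ddot x^*(\frac12)=-4(6l-1)$. Formula (13) and the definition of $\Theta$ give
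$$\Pi^*=24(1-4l)(6l-1),\qquad\Theta(z^*)=48(1-4l)^2 .$$
For $l=1/5$, every trajectory certified in degree $N$ costs at least $2.24+0.96/N-o(1/N)$. The solution of Problem $P_N$ attains this bound, while the NLP reports the value $2.24+2.88/N+o(1/N)$.

The loss is due to the certificate and not to the use of polynomials. Let $u$ be the $L^2$ projection of $u^*$ onto polynomials of degree $N-2$. It preserves the boundary conditions and does not increase the cost. Both $u^*$ and the kernels $(t-\cdot)_+$ have projection errors $O(1/N)$ in $L^2$, so $\|x-x^*\|_\infty=O(N^{-2})$ by orthogonality. Mixing in a strictly feasible polynomial with weight $O(N^{-2})$ gives a feasible polynomial trajectory with excess cost $O(N^{-2})$.

### 6.2 Example 2: a flat boundary arc

The second example of [1] is to minimize $\frac12\int_0^1(x^2+u^2)dt$ subject to $\dot x=u$, $x(0)=1$ and $y=-u-x/2\le0$. Its solution is given in [1]. The output $y^*$ vanishes on $[0,t_*]$, where $t_*=1-\operatorname{artanh}\frac12$, and is smooth on $[t_*,1]$ with $\dot y^*(t_*+)=-a<0$. The multiplier has a Lipschitz density supported in $[0,t_*]$. By Corollary 1, $\Pi^*=0$. We show that, for large $N$,
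$$cN^{-3/2}\le V_N(0)-I^*\le CN^{-3/2}.\tag{29}$$

For the lower bound, take $k$ from Lemma 3 on an interval around $t_*$, and put $\Psi(\tau)=\int k(t_*,\sigma,0)(\tau+\sigma)_+\,d\sigma$. Then
$$\int_{-\infty}^0\Psi(\tau)\,d\tau=\frac14\int\sigma^2k(t_*,\sigma,0)\,d\sigma<0,$$
so $\Psi(\tau)<0$ for some $\tau$. At $t=t_*+s\tau$, the kernel maps $y^*$ to $-as\Psi(\tau)+o(s)\ge cs$. It maps every polynomial $p$ with nonpositive control points to a nonpositive number. Therefore
$$\|p-y^*\|_\infty\ge cN^{-1/2},\qquad\|p-y^*\|_2\ge cN^{-3/4}.\tag{30}$$
The second inequality, with (8) and (22), gives the lower bound in (29).

For the upper bound, take the trajectory whose output is $\mathcal B_Ny^*$. The function $y^*+a(t-t_*)_+$ has a Lipschitz derivative. By (1) and Hoeffding's inequality,
$$|\mathcal B_Ny^*-y^*|(t)\le CN^{-1/2}e^{-2N(t-t_*)^2}+C/N .$$
On $[0,t_*]$ the last term can be omitted, since $|y^*|\le C(t-t_*)_+$. The density of $\mu$ is at most $C(t_*-t)_+$. So both the multiplier term and the quadratic term in (22) are $O(N^{-3/2})$, which proves (29).

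A uniform control error of order approximately $N^{-1/2}$ is observed for this problem in [1]. By (30), no $(N,0)$-certified trajectory has a better order.

## 7. Conclusions

For control-affine problems that satisfy Assumptions 1–4, certifying the constraints by Bernstein control points of degree $N$, up to a suitable tolerance $o(1/N)$, costs $\Pi^*/N+o(1/N)$. The constant is determined by the multipliers and by the curvature of the contact. When it is positive, no better treatment of the dynamics or of the cost can raise the order of convergence.

For the linear-quadratic problems of Assumption 5, the unrelaxed transcription of [1] pays exactly this price. Its multipliers converge along subsequences, also under pure state constraints.

The analysis does not cover discontinuous optimal controls. For nonlinear dynamics, the upper bound comes from a construction based on the optimal trajectory, and no optimality claim is made for Problem $P_N$.
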